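# Face-Adaptive Algorithms and Smoothed Guarantees for Smooth Bandit Convex Optimization over Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization with smooth losses over a polytope in $\mathbb R^n$, where the best known $\sqrt T$ regret bound is $\tilde{\mathcal O}(n^{3/2}\sqrt T)$. We give an algorithm that, against an adaptive adversary, replaces $n$ by a data-dependent quantity: the dimension spanned by the vertices that are within a chosen margin of optimal for the gradient at the best point so far. The price is an additive term that grows polylogarithmically with $T$.

We then bound this dimension in a smoothed model, where the losses of an oblivious adversary are all perturbed by one small Gaussian linear function. Up to logarithmic factors, the coefficient of $\sqrt T$ then depends on the polytope only through its Gaussian width. On the simplex, for constant smoothness and perturbation size, the expected regret is $\tilde{\mathcal O}(\sqrt T+n)$. With noisy feedback and $T\ge n$, this rate is optimal up to logarithmic factors, while the unperturbed problem has regret $\Omega(\sqrt{nT})$.

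## 1 INTRODUCTION

In bandit convex optimization (BCO), a learner picks a point $y_t$ in a convex set $\mathcal K\subset\mathbb R^n$ at each round and sees only the value of a convex loss $f_t$ at that point. Its regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(y_t)-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x).$$

Flaxman et al. (2005) obtained regret of order $T^{3/4}$. Bubeck et al. (2017) reached $\mathrm{poly}(n)\sqrt T$ in polynomial time, and Fokkema et al. (2024) reduced the power of $n$. Bakhtiari et al. (2026) recently proved the bound $\tilde{\mathcal O}(n^{3/2}\sqrt T)$. A polynomial factor in the dimension is unavoidable in the worst case: the regret is at least of order $n\sqrt T$ for quadratic losses (Shamir, 2013), and roughly $n^{4/3}\sqrt T$ in general (Rajaraman and Han, 2026).

Mohri and Yang (2016) asked which loss sequences are easier than the worst case. Their bounds involve the eigenvalues of a barrier's inverse Hessian along the trajectory, and they observed that these bounds improve when the losses push the learner toward the boundary of $\mathcal K$. This raises two questions. How much can the boundary help, now that $\sqrt T$ regret is available everywhere? And is such help exceptional or typical? We address both for smooth losses over polytopes.

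- **A data-dependent bound (Theorem 1).** Fix a margin $\mu$. Let $k$ be the largest dimension spanned, at any time, by the vertices that are $\mu$-optimal for the gradient of the average loss at its minimizer. Against an adaptive adversary, our algorithm has regret $\tilde{\mathcal O}(k^{3/2}\sqrt T)$ plus a term polylogarithmic in $T$. It does not know $k$, and the relevant vertices may change over time. When $k=0$, the regret is polylogarithmic in $T$.

- **A smoothed bound on every polytope (Theorem 2).** Let $\mathcal K$ lie in the unit ball and have Gaussian width $w$. An adversary fixes $\beta$-smooth losses, and one small linear term $v^\top x$, with $v\sim\mathcal N(0,\sigma^2I)$, is added to all of them. The leading term of the expected regret is then $\tilde{\mathcal O}((1+\beta(1+w)/\sigma)^{3/2}\sqrt T)$.

- **The optimal smoothed rate on the simplex (Theorems 3 and 4).** Up to logarithms and polynomial factors in $\beta$ and $1/\sigma$, the regret is at most $\sqrt T+n$. With noisy feedback, neither term can be removed.

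In the last two results, regret is measured on the perturbed losses, as in the smoothed analysis of Spielman and Teng (2004). The algorithm needs the horizon, a smoothness bound and the margin. Its additive term is a polynomial of high degree, which we have not optimized.

Section 2 fixes notation and Section 3 explains the approach. Section 4 gives the algorithm and its data-dependent guarantee. Sections 5 and 6 treat the smoothed model, and Section 7 compares the results with earlier work.

## 2 NOTATION

The set $\mathcal K$ is a polytope with vertex set $V$, and $N=|V|\ge2$. We assume $T\ge 2$ and write $f_{1:t}=\sum_{s\le t}f_s$. The notation $\tilde{\mathcal O}$ hides only powers of $\ln(nT)$.

The adversary may choose $f_t$ from the past, but not from the learner's randomness in round $t$. The learner observes $f_t(y_t)+\xi_t$. Conditionally on the past, on $f_t$ and on the learner's draws, the noise satisfies $\mathbb E e^{s\xi_t}\le e^{s^2/2}$ for all $s$. This includes noiseless feedback.

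Each $f_t\colon\mathbb R^n\to\mathbb R$ is convex, has a $\beta$-Lipschitz gradient with respect to some fixed norm, and satisfies $|f_t|\le1$ on $\mathcal K$. The learner knows a number $B\ge\max\{1,\beta\,\mathrm{diam}(\mathcal K)^2\}$, where the diameter is taken in that norm.

For $\theta\in\mathbb R^n$ and $x\in\mathcal K$, let

$$|\theta|_{\mathcal K}=\max_{y,y'\in\mathcal K}\theta^\top(y-y'),\qquad \mathrm{gap}(\theta,x)=\max_{y\in\mathcal K}\theta^\top(x-y).$$

The gap is $1$-Lipschitz in $\theta$ for the seminorm $|\cdot|_{\mathcal K}$. Let $D_f(x,y)=f(x)-f(y)-\nabla f(y)^\top(x-y)$. For any average $f$ of losses, $x,y\in\mathcal K$ and $s\in[0,1]$, the standard inequalities for smooth convex functions give

$$D_f(x+s(y-x),x)\le \tfrac12Bs^2,\tag{1}$$

$$|\nabla f(x)-\nabla f(y)|_{\mathcal K}^2\le 2B\,D_f(x,y).\tag{2}$$

By (1), $\nabla f(x)^\top(y-x)\in[-2-B/2,\,2]$, so $|\nabla f(x)|_{\mathcal K}\le5B$.

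**Definition 1** (Active dimension). *Let $u$ minimize $f$ over $\mathcal K$. The active dimension of $f$ at margin $\mu$ is*

$$k(f,\mu)=\dim\mathrm{conv}\{z\in V:\ \mathrm{gap}(\nabla f(u),z)\le\mu\}.$$

*We write $k_t(\mu)=k(f_{1:t}/t,\mu)$.*

Any two minimizers have $D_f=0$ and hence the same gradient, so the choice of $u$ does not matter. We call a minimizer of $f_{1:t}$ a *leader* at time $t$.

## 3 OVERVIEW OF THE APPROACH

A natural plan is to find the face containing the leader and run a worst-case algorithm on it. The obstacle is that the leader depends on past losses at points that the learner never visited.

We do not try to estimate the leader. Instead, we run a coarse first-order method, whose iterates we call *anchors*. Its average regret only needs to be a small constant, so polylogarithmically many exploration rounds suffice to feed it.

The analysis then separates two cases.

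1. The anchors beat the leader by an amount linear in $t$. Following them approximately is then enough, and the choice of face is irrelevant.
2. They do not. The convexity inequality at the anchors is then nearly tight, and by (2) their average gradient is close to the gradient at the leader. This identifies the relevant vertices.

The learner never needs to know which case holds, because it competes with the anchors and the selected vertices at once. Negative regret has been used before in BCO, to justify restarts (Hazan and Li, 2016; Bubeck et al., 2017).

### 3.1 BACKGROUND

We use the following result as a black box and call it the *base algorithm*. It is Theorem 1 of the cited paper, with their preprocessing of the domain and with observations rescaled.

**Lemma 1** (Bakhtiari et al. (2026)). *Consider $m$ rounds on a convex body of dimension $d$, with adaptively chosen convex losses in $[-1,1]$ and noise as in Section 2. For $\delta\in(0,1/2)$, there is an algorithm whose regret is $\mathcal O(d^{3/2}\sqrt{\ln(ed)}\,\ln^5(100md/\delta)\sqrt m)$ with probability at least $1-\delta$.*

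Let $\Gamma(d)=C_0d^{3/2}\ln^6(2nT)$. We choose the absolute constant $C_0$ so that this regret is at most $\Gamma(d)\sqrt m$ in dimension $d+1$, whenever $1\le d\le n$, $m\le T$ and $\delta=1/(2T^2)$. Note that $\Gamma(0)=0$.

We also fix affinely independent vertices $z_1,\dots,z_M$ such that each point of $\mathcal K$ is an affine combination $\sum_i\alpha_iz_i$ with $\sum_i|\alpha_i|\le\Lambda$. An approximate barycentric spanner gives $\Lambda\le2(n+1)$ (Awerbuch and Kleinberg, 2004). On a simplex, $\Lambda=1$.

## 4 FACE-ADAPTIVE BANDIT CONVEX OPTIMIZATION

Given $\mu\in(0,1]$, set $L=\ln(4NT^2)$ and

$$\epsilon=\frac{\mu^2}{720B},\quad\lambda=\frac{\epsilon}{2B\Lambda},\quad Q=\Big\lceil\frac{18B^2L}{\epsilon^2}\Big\rceil,\quad R=\Big\lceil\frac{2^{10}B^2\Lambda^4L}{\epsilon^4}\Big\rceil,$$

$$m_0=(M+2)QR=\mathcal O\big(n\Lambda^4B^{10}\mu^{-12}\ln^2(NT)\big).$$

Let $t_j=2^jm_0$. Epoch $0$ consists of the first $t_0$ rounds, and epoch $j\ge1$ consists of rounds $t_{j-1}+1,\dots,t_j$. Each epoch is split into $Q$ blocks of equal length.

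**Algorithm 1** FaceBCO

For each epoch $j=0,1,\dots$, of length $m$:

1. **Select vertices.** If $j\ge1$, let $\hat\theta_j$ be the average of the estimates $\hat g_b$ over all earlier blocks, weighted by block length. Set
$$P_j=\mathrm{conv}\{z\in V:\mathrm{gap}(\hat\theta_j,z)\le2\mu/3\},\qquad d_j=\dim P_j.$$
Let $z^*$ be a vertex of $P_j$, or any vertex if $j=0$. The epoch is *idle* if $j=0$ or $\Gamma(d_j)>3\epsilon\sqrt m$.

2. **For each block** $b=1,\dots,Q$ of the epoch:
   - The anchor $c_b$ is the mean of the distribution on $V$ proportional to $\exp\big(-\frac{\epsilon}{9B^2}\sum_{b'<b}\hat g_{b'}^\top z\big)$, where the sum is over this epoch only.
   - The $M+2$ *probes* are $c_b$, $z^*$ and $q_i=(1-\lambda)c_b+\lambda z_i$ for $i\le M$.
   - In each round, play each probe with probability $RQ/m$. With the remaining probability, play the point given by Algorithm 2.
   - At the end of the block, let $a(q)$ be the sum of the observations at probe $q$, divided by $R$. Choose $\hat g_b$ such that $\hat g_b^\top(z_i-z_1)=(a(q_i)-a(q_1))/\lambda$ for all $i$.

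**Algorithm 2** Play outside probing rounds

- **If the epoch is idle,** play $c_b$.
- **Otherwise, if $d_j\ge1$,** run one fresh copy of the base algorithm throughout the epoch on the convex hull of $P_j\times\{0\}$ and $(0,1)$. When it proposes $(x,p)$, play $x+pc_b$ and return the observation. In probing rounds, give it the zero loss.
- **Otherwise $P_j=\{z^*\}$.** Play $(1-p_b)z^*+p_bc_b$, with $p_b=\omega_b/(1+\omega_b)$, $\omega_1=1/T$ and $\omega_{b+1}=\omega_b(1+\epsilon\hat\Delta_b/9)$. Here $\hat\Delta_b$ is $a(z^*)-a(c_b)-\epsilon/2$, clipped to $[-3,3]$.

The last rule is the asymmetric Prod update of Even-Dar et al. (2007) and Sani et al. (2014). Outside the base algorithm, each round takes time polynomial in $n$ and $N$.

### 4.1 TECHNICAL LEMMAS

If $T\le m_0$, the regret is at most $2m_0$, so we assume $T>m_0$. We complete the last epoch with zero losses, which leaves the regret unchanged and gives fewer than $2T$ rounds.

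Write $\bar f_b$ for the average loss in block $b$, and $c_t$ for the anchor in round $t$. The lemmas below are proved in Appendix A.

**Lemma 2.** *With probability at least $1-1/T$, all of the following hold.*

1. *In every block, $|a(q)-\bar f_b(q)|\le\epsilon/4$ for every probe, and $|\hat g_b-\nabla\bar f_b(c_b)|_{\mathcal K}\le\epsilon$.*
2. *Every epoch has at most $2m_0$ probing rounds.*
3. *Every run of the base algorithm has regret at most $\Gamma(d_j)\sqrt m$.*

The rest of this section takes place on this event.

**Lemma 3.** *For every union of epochs $I$ and every $x\in\mathcal K$,*

$$\sum_{t\in I}\nabla f_t(c_t)^\top(c_t-x)\le2\epsilon|I|.$$

The next lemma says that any point which does almost as well as the anchors has almost their average gradient.

**Lemma 4.** *Let $I$ be a union of epochs. Let $F$, $A$ and $\theta$ be the averages over $t\in I$ of $f_t$, $f_t(c_t)$ and $\nabla f_t(c_t)$. Then $\min_{\mathcal K}F\ge A-2\epsilon$. Moreover, every $x\in\mathcal K$ with $F(x)\le A+8\epsilon$ satisfies*

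$$|\nabla F(x)-\theta|_{\mathcal K}\le\mu/6\qquad\text{and}\qquad\mathrm{gap}(\nabla F(x),x)\le\mu/6.$$

Let $\mathcal L_j$ and $\mathcal A_j$ be the total losses of the learner and of the anchors in epoch $j$.

**Lemma 5.** *Every epoch $j$, of length $m$, satisfies $\mathcal L_j\le\mathcal A_j+3\epsilon m+5m_0$. If the epoch is not idle, then for every $x\in P_j$ we also have*

$$\mathcal L_j\le\sum_{t\in\text{epoch }j}f_t(x)+\Gamma(d_j)\sqrt m+5m_0.$$

These lemmas yield our first guarantee.

**Theorem 1** (FaceBCO). *Let $\mathcal K$ be a polytope, and let the losses be smooth, convex and adaptively chosen as in Section 2. With probability at least $1-1/T$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le4\sum_{j:\,t_j<T}\Gamma\big(k_{t_j}(\mu)\big)\sqrt{t_j}+5m_0(2+\log_2T).$$

*In particular, $\mathrm{Reg}_T\le\tilde{\mathcal O}(k^{3/2}\sqrt T)+\mathcal O(m_0\ln T)$ for $k=\max_{t\le T}k_t(\mu)$.*

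*Proof.* Let $u_j$ be a leader at time $t_j$, and let $F_j^*=f_{1:t_j}(u_j)$. Say that the anchors *win* epoch $j\ge1$ if $\mathcal A_{0:j}\le F_j^*-3\epsilon t_j$. We first show that, if they do not win it,

$$u_j\in P_j\qquad\text{and}\qquad d_j\le k_{t_{j-1}}(\mu).\tag{3}$$

The first $t_j$ rounds split into two equal halves: epochs $0,\dots,j-1$, and epoch $j$. Let $F,A,\theta$ be the averages of Lemma 4 on the first half, and $F',A'$ those on the second. Since the anchors do not win,

$$F(u_j)+F'(u_j)<A+A'+6\epsilon.$$

The lower bound in Lemma 4, applied to each half, then gives $F(u_j)\le A+8\epsilon$ and $F'(u_j)\le A'+8\epsilon$. Put $g=\nabla F(u_j)$ and $g'=\nabla F'(u_j)$. By Lemmas 2 and 4,

$$\mathrm{gap}(g,u_j)\le\frac\mu6,\qquad\mathrm{gap}(g',u_j)\le\frac\mu6,\qquad|g-\hat\theta_j|_{\mathcal K}\le\frac\mu6+\epsilon\le\frac\mu3.$$

By optimality, $u_j$ minimizes $(g+g')^\top x$ over $\mathcal K$. It is therefore a convex combination of vertices $z$ with $(g+g')^\top(z-u_j)=0$. For each such vertex,

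$$\mathrm{gap}(g,z)=\mathrm{gap}(g,u_j)+g'^\top(u_j-z)\le\mu/3.$$

Thus $\mathrm{gap}(\hat\theta_j,z)\le2\mu/3$, which proves $u_j\in P_j$.

Next, $F(u_{j-1})\le F(u_j)\le A+8\epsilon$, so the same lemmas give $|\nabla F(u_{j-1})-\hat\theta_j|_{\mathcal K}\le\mu/3$. Every vertex of $P_j$ therefore has gap at most $\mu$ for $\nabla F(u_{j-1})$. This completes the proof of (3).

Now let $i$ be the last epoch that is idle or won by the anchors. We bound the regret up to time $t_i$ in three cases.

- If $i=0$, then $\mathcal L_0\le F_0^*+2m_0$.
- If the anchors win epoch $i$, Lemma 5 gives
$$\mathcal L_{0:i}\le\mathcal A_{0:i}+3\epsilon t_i+5m_0(i+1)\le F_i^*+5m_0(i+1).$$
- Otherwise $i\ge1$ is idle and (3) applies. Lemmas 4 and 5 give $\mathcal L_{0:i}\le F_i^*+5\epsilon t_i+5m_0(i+1)$. By the definition of an idle epoch,
$$5\epsilon t_i=10\epsilon t_{i-1}\le4\Gamma(d_i)\sqrt{t_{i-1}}\le4\Gamma\big(k_{t_{i-1}}(\mu)\big)\sqrt{t_{i-1}}.$$

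For $j>i$, we use the be-the-leader argument of Kalai and Vempala (2005). The loss of $u_j$ in epoch $j$ is $F_j^*-f_{1:t_{j-1}}(u_j)\le F_j^*-F_{j-1}^*$. Hence (3) and Lemma 5 give

$$\mathcal L_j\le F_j^*-F_{j-1}^*+\Gamma\big(k_{t_{j-1}}(\mu)\big)\sqrt{t_{j-1}}+5m_0.$$

The terms $F_j^*$ telescope, and there are at most $2+\log_2T$ epochs. □

## 5 FaceBCO FOR SMOOTHED LOSSES

We now bound the active dimension for an arbitrary loss sequence after a random perturbation.

**Definition 2** (Smoothed model). *The polytope $\mathcal K$ lies in the Euclidean unit ball. The adversary fixes convex functions $h_1,\dots,h_T$ on $\mathbb R^n$, with $\beta$-Lipschitz gradients in the Euclidean norm ($\beta>0$) and $|h_t|\le1/2$ on $\mathcal K$. A single vector $v\sim\mathcal N(0,\sigma^2I)$ is then drawn, and $f_t(x)=h_t(x)+v^\top x$.*

The learner does not see $v$. Define

$$w=\mathbb E_{\zeta\sim\mathcal N(0,I)}\max_{x\in\mathcal K}\zeta^\top x,\qquad W=w+2\sqrt{\ln(2nT)},\qquad\delta=(nT)^{-2}.$$

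The Gaussian width $w$ is at most $\sqrt{2\ln N}$. The perturbation changes each loss by at most $Z=\max_{x\in\mathcal K}|v^\top x|$, and Gaussian concentration gives $\mathbb P(Z>\sigma W)\le\delta$. We call $\sigma W$ the *size* of the perturbation, and we take $B=\max\{1,4\beta\}$.

The additive term will depend on

$$\phi=\min_G\ \mathrm{dist}\big(\mathrm{aff}\,G,\ \mathrm{conv}(V\setminus G)\big)>0,$$

where $G$ ranges over the nonempty proper faces of $\mathcal K$. This is a variant of the facial distance of Peña and Rodríguez (2019).

### 5.1 TECHNICAL LEMMAS

Fix a convex function $h$ with $\beta$-Lipschitz gradient, and let

$$\Psi(v)=-\min_{x\in\mathcal K}\{h(x)+v^\top x\}.$$

The function $\Psi$ is convex. Wherever it is differentiable, and so for almost every $v$, the minimizer $u(v)=-\nabla\Psi(v)$ is unique. Let $G(v)$ be the face containing $u(v)$ in its relative interior.

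**Lemma 6.** *With probability at least $1-2\delta$, we have $Z\le\sigma W$ and*

$$\dim G(v)\le\bar d:=4\beta W/\sigma+4\ln(nT).$$

The idea is that each direction along $G(v)$ contributes an eigenvalue of at least $1/\beta$ to $\nabla^2\Psi$. A Gaussian change of variables shows that there cannot be many such eigenvalues.

**Lemma 7.** *Let $\mu=\sigma\phi/(18n^2)$. With probability at least $1-2n^{-3/2}$, every vertex $z\notin G(v)$ satisfies $\mathrm{gap}(\nabla h(u(v))+v,z)>\mu$.*

Both lemmas are proved in Appendix A.

**Theorem 2** (Smoothed regret on polytopes). *In the smoothed model with $\sigma W\le1/2$, Algorithm 1 with $\mu=\sigma\phi/(18n^2)$ satisfies*

$$\mathbb E[\mathrm{Reg}_T]\le\tilde{\mathcal O}\Big(\big(1+\beta W/\sigma\big)^{3/2}\sqrt T\Big)+\mathrm{poly}\big(n,\beta,1/\sigma,1/\phi,\ln(NT)\big).$$

*Proof.* The regret is always at most $T(1+2Z)$, and $\mathbb EZ^2=\mathcal O(1)$. By the Cauchy–Schwarz inequality, the event $Z>\sigma W$ contributes $\mathcal O(1)$ to its expectation. For every other $v$, we have $|f_t|\le1$ on $\mathcal K$, so Theorem 1 applies. Its failure event also contributes $\mathcal O(1)$. Hence

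$$\mathbb E[\mathrm{Reg}_T]\le4\sum_{j:\,t_j<T}\mathbb E\big[\Gamma(k_{t_j}(\mu))\big]\sqrt{t_j}+\mathcal O(m_0\ln T).\tag{4}$$

For each $j$, the function $h=h_{1:t_j}/t_j$ does not depend on $v$. By Lemmas 6 and 7, $k_{t_j}(\mu)\le\bar d$ except with probability $4n^{-3/2}$. Since always $k_{t_j}(\mu)\le n$, we obtain $\mathbb E[k_{t_j}(\mu)^{3/2}]\le\bar d^{\,3/2}+4$. Substituting this into (4) proves the theorem. □

## 6 FaceBCO ON THE SIMPLEX

On the probability simplex, the vertices are perturbed independently. This allows a much larger margin, and the additive term becomes linear in $n$.

**Theorem 3** (Smoothed regret on the simplex). *Let $\mathcal K=\mathrm{conv}\{e_1,\dots,e_n\}$. In the smoothed model with $\sigma W\le1/2$, Algorithm 1 with $\mu=\sigma/(2W)$ satisfies*

$$\mathbb E[\mathrm{Reg}_T]\le\tilde{\mathcal O}\Big((1+\beta/\sigma)^{3/2}\sqrt T+n\,(1+\beta)^{10}\sigma^{-12}\Big).$$

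*Proof.* Here $\Lambda=1$, $Z=\|v\|_\infty$ and $1\le W=\tilde{\mathcal O}(1)$. By (4), it suffices to show, for each fixed $h$, that $k(h+v^\top x,\mu)=\tilde{\mathcal O}(\bar d)$ except with probability $3\delta$.

Fix a nonempty set $S$ of coordinates. Let $u^S$ minimize $h(x)+v^\top x$ over the points of $\mathcal K$ supported in $S$. For $i\notin S$, put

$$\tau_i=(\nabla h(u^S)+v)^\top u^S-\partial_ih(u^S).$$

These thresholds depend only on $v_S$. If $u(v)$ has support $S$, then the gap of $e_i$ is $v_i-\tau_i\ge0$.

Let $E_S$ be the event that $v_i\ge\tau_i$ and $|v_i|\le\sigma W$ for all $i\notin S$. Let $X_S$ count the indices $i\notin S$ with $v_i\le\tau_i+\mu$.

Condition on $v_S$. Shifting a point of $[-\sigma W,\sigma W]$ by $\mu$ changes the Gaussian density by a factor of at most $e^{1/2+1/8}<2$. Therefore

$$\pi_i:=\mathbb P(\tau_i\le v_i\le\tau_i+\mu,\ |v_i|\le\sigma W)\le2\,\mathbb P(v_i<\tau_i).$$

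By independence,

$$\mathbb E\big[(3/2)^{X_S}1_{E_S}\big]\le\prod_{i\notin S}\big(\mathbb P(v_i\ge\tau_i)+\pi_i/2\big)\le1.$$

There are at most $n^{\bar d+1}$ sets $S$ of size at most $\bar d+1$. By Markov's inequality and a union bound, except with probability $\delta$, each of them for which $E_S$ occurs has

$$X_S\le3(\bar d+1)\ln n+3\ln(1/\delta).$$

On the event of Lemma 6, the support of $u(v)$ is such a set. The active dimension is then at most $\bar d+X_S=\tilde{\mathcal O}(\bar d)$. □

The dependence on $T$ and $n$ cannot be improved, as the next theorem shows. Its proof is in Appendix B.

**Theorem 4** (Lower bound). *Consider the smoothed model on the simplex with standard Gaussian observation noise, $\beta\ge1/2$, $\sigma W\le1/32$ and $T\ge\sigma^{-4}$. For every algorithm, there is a sequence $h_t\equiv h$ on which*

$$\mathbb E[\mathrm{Reg}_T]\ge c\big(\sqrt T+\min\{n,T\}\big),$$

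*where $c>0$ is an absolute constant.*

## 7 APPLICATIONS AND COMPARISON WITH PREVIOUS RESULTS

Theorem 1 applies whenever the running averages of the losses stay near a fixed function. They need not converge, and individual losses may vary arbitrarily.

**Corollary 1** (Stable averages). *Let $f$ satisfy the assumptions of Section 2, and let $k=k(f,2\mu)$. Suppose that $|f_{1:t}/t-f|\le\mu^2/(36B)$ on $\mathcal K$ for all $t\ge t^*$. Then, with probability at least $1-1/T$,*

$$\mathrm{Reg}_T\le\tilde{\mathcal O}\big(k^{3/2}\sqrt T+n^{3/2}\sqrt{t^*}\big)+\mathcal O(m_0\ln T).$$

*Proof.* Let $\eta=\mu^2/(36B)$ and $F=f_{1:t}/t$ for some $t\ge t^*$. Let $x$ minimize $F$ and let $u$ minimize $f$. Then $D_f(x,u)\le f(x)-f(u)\le2\eta$, so (2) gives $|\nabla f(x)-\nabla f(u)|_{\mathcal K}\le\mu/3$.

Comparing finite differences by (1), with $s=2\sqrt{\eta/B}$, gives for all $y\in\mathcal K$

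$$|(\nabla F(x)-\nabla f(x))^\top(y-x)|\le2\eta/s+Bs/2=\mu/3.$$

Thus $|\nabla F(x)-\nabla f(u)|_{\mathcal K}\le\mu$ and $k_t(\mu)\le k$. Now apply Theorem 1. □

For example, if $f_t=f$ outside $C$ corrupted rounds, we can take $t^*=72BC/\mu^2$. If, in addition, only one vertex has gap at most $2\mu$, the regret is of order $\sqrt C+1$, up to factors that grow polylogarithmically with $T$. The same algorithm has regret $\tilde{\mathcal O}(n^{3/2}\sqrt T)+\mathcal O(m_0\ln T)$ on every smooth sequence.

**Adaptive guarantees.** Bounds that combine logarithmic and worst-case regret are known for multi-armed bandits (Bubeck and Slivkins, 2012), including adversarial sequences with a gap (Seldin and Slivkins, 2014). They are also known for linear bandits (Lee et al., 2021; Ito and Takemura, 2023; Zhao and Tan, 2026). With linear losses, the gradient is the same everywhere, so the obstacle of Section 3 does not arise.

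For convex losses, Mohri and Yang (2016) and Luo et al. (2022) adapt to curvature that is revealed to the learner. Theorem 1 needs only an upper bound on the smoothness. The dimension of the optimal face also governs rates in offline optimization under strict complementarity (Garber, 2020).

**Smoothed guarantees.** Consider a polytope in the unit ball with polynomially many vertices, and fix the smoothness and the perturbation size. Theorem 2 then reduces the leading term from $\tilde{\mathcal O}(n^{3/2}\sqrt T)$ to $\tilde{\mathcal O}(\sqrt T)$. On the simplex, Theorem 3 goes below the $\Omega(\sqrt{nT})$ regret forced by unperturbed linear losses. Smoothed analyses such as that of Kannan et al. (2018) draw a fresh perturbation in each round, whereas we use a single one.

Our probabilistic lemmas have several precedents:

- Lemma 6 is related to the identity between face dimension and degrees of freedom (Meyer and Woodroofe, 2000), and to Hessian bounds for Gaussian smoothing (Abernethy et al., 2014). Its matrix $\nabla^2\Psi$ is an unregularized counterpart of the inverse Hessian in the bounds of Mohri and Yang (2016).
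- Lemma 7 is a quantitative form, for polytopes, of generic strict complementarity (Bolte et al., 2011). It is in the spirit of the winner gaps of Beier and Vöcking (2006).

## 8 CONCLUSION

For smooth losses over a polytope, the dimension in the $\sqrt T$ term can be replaced by the active dimension of the leader. After a single Gaussian perturbation of an oblivious sequence, the Gaussian width controls this dimension. On polytopes with few vertices, the favorable boundary behavior observed by Mohri and Yang (2016) is therefore typical.

The exponent $3/2$ comes entirely from the base algorithm. The optimal dependence on $\beta/\sigma$ and $\mu$ remains open, as does an extension to curved domains.

# APPENDIX

## A TECHNICAL LEMMAS

### A.1 ESTIMATION

*Proof of Lemma 2.* Fix a block of length $\ell$ and a probe $q$, which is played with probability $r=R/\ell$ in each round. Let $X_t$ be the observation if this probe is played, and zero otherwise.

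For $|s|\le1$, the inequality $e^x\le1+x+x^2$, valid for $x\le3/2$, gives the conditional bound

$$\mathbb Ee^{sX_t}\le1-r+re^{sf_t(q)+s^2/2}\le\exp\big(rsf_t(q)+3rs^2\big).$$

Apply Markov's inequality to the resulting supermartingale, with $s=\pm\sqrt{L/R}$. Except with probability $2e^{-L}$,

$$|a(q)-\bar f_b(q)|\le4\sqrt{L/R}\le\frac{\lambda\epsilon}{4\Lambda}.$$

Together with (1), this gives

$$\frac{a(q_i)}\lambda=\frac{\bar f_b(c_b)}\lambda+\nabla\bar f_b(c_b)^\top(z_i-c_b)+\varepsilon_i,\qquad|\varepsilon_i|\le\frac{B\lambda}2+\frac\epsilon{4\Lambda}=\frac\epsilon{2\Lambda}.$$

For points $x=\sum_i\alpha_iz_i$ and $x'=\sum_i\alpha_i'z_i$ of $\mathcal K$, it follows that

$$(\hat g_b-\nabla\bar f_b(c_b))^\top(x-x')=\sum_i(\alpha_i-\alpha_i')\varepsilon_i\le\epsilon.$$

There are at most $2T/R\le T$ pairs of a block and a probe, so item 1 fails with probability at most $1/(4T)$.

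The number of probing rounds in an epoch is binomial with mean $m_0$. It exceeds $2m_0$ with probability at most $e^{-m_0/3}\le e^{-L}$. Each run of the base algorithm faces convex losses in $[-1,1]$ on a body of dimension $d_j+1$, and fails with probability at most $1/(2T^2)$. A union bound over at most $T$ epochs finishes the proof. □

### A.2 PROPERTIES OF THE ANCHORS

*Proof of Lemma 3.* It suffices to treat one epoch. The anchors are exponential weights on $V$, with rate $\eta=\epsilon/(9B^2)$ and losses of range $|\hat g_b|_{\mathcal K}\le6B$. The standard bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives

$$\sum_{b=1}^Q\hat g_b^\top(c_b-x)\le\frac{\ln N}\eta+\frac{\eta Q(6B)^2}8\le\epsilon Q.$$

Replacing each $\hat g_b$ by $\nabla\bar f_b(c_b)$ adds at most $\epsilon Q$. Multiplying by the block length gives the claim. □

*Proof of Lemma 4.* For every $x\in\mathcal K$, Lemma 3 gives

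$$0\le\frac1{|I|}\sum_{t\in I}D_{f_t}(x,c_t)\le F(x)-A+2\epsilon.$$

This proves the first claim. If $F(x)\le A+8\epsilon$, then (2) and Jensen's inequality give

$$|\nabla F(x)-\theta|_{\mathcal K}\le\sqrt{20B\epsilon}=\mu/6.$$

In this case we also have $F(x)-\min_{\mathcal K}F\le10\epsilon$. By (1), for $y\in\mathcal K$ and $s\in(0,1]$,

$$s\nabla F(x)^\top(x-y)\le10\epsilon+Bs^2/2.$$

The choice $s=\sqrt{20\epsilon/B}$ bounds the gap by $\mu/6$. □

*Proof of Lemma 5.* Probing rounds add at most $4m_0$ to each comparison. This settles idle epochs.

Suppose that the epoch is not idle and $d_j\ge1$. The base algorithm competes with $(x,0)$, which plays $x$, and with $(0,1)$, which plays the anchors. Both claims follow, since $\Gamma(d_j)\sqrt m\le3\epsilon m$.

Suppose now that $d_j=0$. Put $\eta=\epsilon/9$ and $\Delta_b=\bar f_b(z^*)-\bar f_b(c_b)$, so that $\Delta_b-\epsilon\le\hat\Delta_b\le\Delta_b$. By convexity, the average loss of the prescribed point in block $b$ is at most $\bar f_b(z^*)-p_b\hat\Delta_b$.

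Since $1+\omega_{b+1}=(1+\omega_b)(1+\eta p_b\hat\Delta_b)$, we have

$$\eta\sum_bp_b\hat\Delta_b\ge\ln(1+\omega_{Q+1})-1/T.$$

The right side is at least $-1/T$, and blocks have length at most $T$. The regret to $z^*$ is therefore at most $1/\eta\le m_0$.

Finally, $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, so

$$\ln\omega_{Q+1}\ge-\ln T+\eta\sum_b\hat\Delta_b-9\eta^2Q.$$

Hence $\sum_bp_b\hat\Delta_b\ge\sum_b\Delta_b-2\epsilon Q-L/\eta\ge\sum_b\Delta_b-3\epsilon Q$. The regret to the anchors is at most $3\epsilon m$. □

### A.3 FACTS ABOUT GAUSSIAN PERTURBATIONS

Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I)$.

*Proof of Lemma 6.* We first show that, for every $\rho>0$,

$$\mathbb E\Big[(1+\rho/\beta)^{\dim G(v)}\exp\Big(-\frac{\rho Z}{\sigma^2}-\frac{\rho^2}{2\sigma^2}\Big)\Big]\le1.\tag{5}$$

Assume for now that $h$ is strongly convex. Then $u=-\nabla\Psi$ is Lipschitz, so $\nabla^2\Psi$ exists and is symmetric positive semi-definite almost everywhere.

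Let $\xi$ be a small vector parallel to $G(v)$. The point $u(v)-\xi/\beta$ lies in $\mathcal K$, and $\nabla h(u(v))+v$ is orthogonal to $\xi$. Using this point in the definition of $\Psi(v+\xi)$ gives

$$\Psi(v+\xi)\ge\Psi(v)-\xi^\top u(v)+\frac{\|\xi\|^2}{2\beta}.$$

Thus $\nabla^2\Psi(v)$ has at least $\dim G(v)$ eigenvalues of size at least $1/\beta$.

The map $v\mapsto v-\rho u(v)$ is Lipschitz. It is injective, being the gradient of a strongly convex function. The area formula therefore gives

$$\int\gamma(v-\rho u(v))\det\big(I+\rho\nabla^2\Psi(v)\big)\,dv\le1.$$

Since $\|u(v)\|\le1$, we have $\gamma(v-\rho u(v))\ge\gamma(v)\exp(-\rho Z/\sigma^2-\rho^2/(2\sigma^2))$. This proves (5) for strongly convex $h$.

For general $h$, apply this to $h+\frac\alpha2\|x\|^2$ and let $\alpha\to0$. The minimizers converge to $u(v)$ whenever it is unique. The union of the faces of dimension below $\dim G(v)$ is closed and does not contain $u(v)$. The minimizers therefore eventually lie outside this union, and Fatou's lemma gives (5).

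Now take $\rho=\min\{\beta,\sigma W\}$, so that $\ln(1+\rho/\beta)\ge\rho/(2\beta)$. By Markov's inequality, except with probability $2\delta$, we have both $Z\le\sigma W$ and

$$\frac\rho{2\beta}\dim G(v)\le\frac{3\rho W}{2\sigma}+\ln\frac1\delta.$$

The lemma follows from $\beta/\rho\le1+\beta/(\sigma W)$ and $\ln(1/\delta)\le W^2/2$. □

*Proof of Lemma 7.* For each nonempty proper face $G$, separation gives a unit vector $\nu_G$, orthogonal to the directions of $G$, such that $\nu_G^\top(z-x)\ge\phi$ for all $x\in G$ and $z\in V\setminus G$.

Let $C_G$ be the set of $v$ for which the minimizer is unique and $G(v)=G$. Let $E_G\subset C_G$ be the subset where $\|v\|\le3\sigma\sqrt n$ and some vertex outside $G$ has gap at most $\mu$.

If $v\in C_G$ and $s\ge0$, then $v+s\nu_G$ has the same unique minimizer, and every gap outside $G$ grows by at least $s\phi$. Hence the sets

$$E_G+\frac{2\mu i}\phi\,\nu_G,\qquad i=0,1,\dots,\lfloor3n^{3/2}\rfloor,$$

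are disjoint subsets of $C_G$.

Each of these shifts has length at most $\sigma/(3\sqrt n)$. On $E_G$, it therefore reduces $\gamma$ by a factor of at most $e^{1+1/18}<3$. This gives $\mathbb P(E_G)\le n^{-3/2}\mathbb P(C_G)$.

The sets $C_G$ are disjoint, so $\sum_G\mathbb P(E_G)\le n^{-3/2}$. Finally, $\mathbb P(\|v\|>3\sigma\sqrt n)\le e^{-2n}\le n^{-3/2}$. □

## B LOWER BOUND ON THE SIMPLEX

*Proof of Theorem 4.* It suffices to obtain the two terms separately. In both constructions, the loss is the same in every round, so each round contributes non-negative regret.

**The term $\min\{n,T\}$.** This is the usual argument for multi-armed bandits. Let $m=\min\{n,T\}$, and fix $v$ with $\|v\|_\infty\le1/16$. Such $v$ have probability at least $3/4$.

Let $\mathbb P_i$ be the law of the first $m$ rounds for $h(x)=-x_i/2$, and let $\mathbb P_0$ be the law for $h=0$. Under $\mathbb P_i$, playing $x$ costs at least $\frac38(1-x_i)$.

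Put $n_i=\mathbb E_0\sum_{t\le m}y_{t,i}$, so that $\sum_in_i=m$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le n_i/8$. Pinsker's and Jensen's inequalities give

$$\frac1n\sum_i\mathbb E_i\sum_{t\le m}y_{t,i}\le\frac mn+\frac m4\sqrt{\frac mn}\le\frac{3m}4.$$

The regret, averaged over $i$, is thus at least $3m/32$. Averaging over $v$ and then choosing $i$ proves the claim.

With $v=0$, $m=T\ge n$ and $h(x)=-\frac12\sqrt{n/T}\,x_i$, the same computation gives the familiar bound $\Omega(\sqrt{nT})$ for the unperturbed problem.

**The term $\sqrt T$.** Write $d=x_1-x_2$ and $r=1-x_1-x_2$, and take $h(x)=d^2/8+r/4$. Its gradient is $1/2$-Lipschitz. Put $a=(v_1-v_2)/2$ and $b=(v_1+v_2)/2$, which are independent $\mathcal N(0,\sigma^2/2)$ variables. The loss is

$$f(x)=\frac{d^2}8+ad+b(1-r)+\frac r4+\sum_{i\ge3}v_ix_i.$$

When $|a|$, $|b|$ and all $|v_i|$ with $i\ge3$ are at most $1/16$, its suboptimality satisfies

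$$\Delta(x):=f(x)-\min_{\mathcal K}f\ge\frac{(d+4a)^2+r}8.$$

Let $E$ be the event that $|a|,|b|\le\sigma$ and $|v_i|\le1/16$ for all $i\ge3$. Its probability is bounded below by an absolute constant.

Let $s=T^{-1/4}\le\sigma$. Define $v'$ by replacing $(a,b)$ with $(a+s,\,b+4sa)$, and let $f',\Delta'$ be the corresponding functions. On $E$, both new coordinates are at most $2\sigma\le1/16$ in absolute value. Therefore

$$(f'-f)^2=s^2(d+4a-4ar)^2\le16s^2\Delta,\qquad\Delta+\Delta'\ge s^2.$$

Let $\mathcal R(v)$ be the expected regret given $v$. By the first inequality, the KL divergence between the two laws of the history is at most $8s^2\mathcal R(v)$. By the second and the Bretagnolle–Huber inequality,

$$\mathcal R(v)+\mathcal R(v')\ge\tfrac12Ts^2e^{-8s^2\mathcal R(v)}.$$

Whether or not $\mathcal R(v)\ge\sqrt T/8$, it follows that $\mathcal R(v)+\mathcal R(v')\ge\sqrt T/8$.

The map $v\mapsto v'$ is a bijection that preserves Lebesgue measure, and $\gamma(v')\ge e^{-8}\gamma(v)$ on $E$. Integrating over $E$ gives $\mathbb E\,\mathcal R(v)\ge c\sqrt T$. □
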